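\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Bin}{\mathrm{Bin}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Volume of Round-optimal, One-ported All-to-all\\
  Communication without Coding, to Second Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  With concatenation as the operator, a round-optimal reduce-scatter
  algorithm solves the all-to-all problem on $p$ one-ported processors
  in $q=\ceil{\log_2 p}$ rounds, with about $pq/2$ blocks sent per
  processor. Unless $p$ is a power of two, $q$ rounds offer more
  routes than there are destinations. We ask how much volume this
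  surplus can save. For equal-sized blocks that are forwarded without
  coding in a fully connected network, we show that the least volume
  of a $q$-round algorithm is
  \[
    \frac{pq}{2}-2^{q-1}\,I\!\left(\frac{p}{2^q}\right)\sqrt{q}
    +O\!\left(p\,q^{2/5}\log^3 q\right),
  \]
  uniformly in $p$, where $I$ is the Gaussian isoperimetric function.
  The saving is thus of order $p\sqrt{\log p}$ whenever $p/2^q$ is
  bounded away from $1$. In contrast, Tr\"aff's circulant
  reduce-scatter template saves only $O(p\log\log p)$ blocks in $q$
  rounds, whichever admissible skips it uses. The lower bound in the
  formula is a known counting argument. Our contribution is a
  communication pattern that meets it. The construction is asymptotic
  and is not proposed for practical machine sizes.
\end{abstract}

\section{Introduction}

In the \emph{all-to-all} (index, total exchange) operation, each of
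$p$ processors has $p$ blocks of the same size, and block $j$ of
processor $i$ must be delivered to processor $j$. The operation
underlies matrix transposition and data redistribution, and is offered
by MPI as \textsf{MPI\_Alltoall}~\cite{MPI}. For small blocks, one
saves communication rounds by combining blocks into messages and
forwarding them through intermediate processors. The price is that
blocks are sent several times.

We use the fully connected, one-ported send-receive model. In a round,
a processor may send one message and receive one message, possibly with
different partners. Messages consist of unchanged blocks, so coding is
excluded. The \emph{volume} of an algorithm is the sum over the rounds
of the number of blocks in the largest message of the round. With
latency $\alpha$ and cost $\beta$ per block, an algorithm with $r$
rounds and volume $V$ takes time $\alpha r+\beta V$. We write $V(p,r)$
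for the least volume achievable in $r$ rounds. All logarithms are
binary, and $q=\ceil{\log p}$ is the least possible number of rounds.

Bruck et al.~\cite{Bruck97} route each block by the binary digits of
its cyclic distance, which gives $V(p,q)\leq pq/2$. They prove that
this is optimal when $p$ is a power of two, and that
$V(p,q)=\Omega(p\log p)$ in general. Tr\"aff~\cite{Traff24} gives a
round- and volume-optimal reduce-scatter algorithm on circulant graphs
for every $p$. He notes that concatenation turns it into a
round-optimal all-to-all algorithm, and that the skips of the graph
can be chosen in many ways. Implementations and variants of such
message-combining algorithms are studied
in~\cite{Traff14,Traff26}. The round-optimal ones send about half of
the blocks in a typical round.

The freedom in the choice of skips exists because $2^q$ exceeds $p$. A
block can move or stay in each round, so it has $2^q$ possible routes,
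of which only $p$ are needed. For reduce-scatter, the volume is $p-1$
whichever routes are kept. For all-to-all, each move is paid for. This
suggests the question of this paper: \emph{can the communication
pattern be arranged so that the superfluous routes are precisely those
with the most moves?}

We show that, up to a lower-order term in the volume, it can. Let
$\varphi$ and $\Phi$ be the standard normal density and distribution
function, and let $I(\lambda)=\varphi(\Phi^{-1}(\lambda))$, with
$I(0)=I(1)=0$. Theorem~\ref{thm:main} states that
\[
  V(p,r)=\frac{pr}{2}-2^{r-1}I(p/2^r)\sqrt r+O(p\,r^{2/5}\log^3 r)
\]
for $r=q$, and also for any bounded number $r-q$ of extra rounds. We
know of no earlier determination of the second term for general $p$.
Theorem~\ref{thm:template} shows that tuning the skips of the template
cannot produce a term of order $p\sqrt{\log p}$ in $q$ rounds.

Several ingredients are known. Bounding the number of routes with few
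moves by binomial coefficients is the lower bound method
of~\cite{Bruck97}, and a similar count is used for reconfigurable
networks in~\cite{Amir22}. For $p=2^q$ and $r=q+1$, a saving of the
stated size follows from the average distance in the folded
hypercube~\cite{ElAmawy91}, where every destination has two
complementary routes. That pairing is specific to $p/2^r=1/2$. Our
construction instead uses the enumerative ranking of words of a given
weight~\cite{Cover73} and the rounding of configuration linear
programs, as in the cutting-stock problem~\cite{Gilmore61}.

\section{The Bounds and the Algorithm}

A \emph{pattern} specifies who sends to whom in each of $r$ rounds. The
\emph{word} of a route is the string $x\in\{0,1\}^r$ with $x_k=1$ if
the block moves in round $k$. Its \emph{weight} $|x|$ is the number of
moves. Because communication is one-ported, a route is determined by
its word together with its position at any one time. Let
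$\Lambda(p,r)$ be the total weight of the $p$ lightest words in
$\{0,1\}^r$.

\begin{lemma}
  \label{lem:words}
  We have $V(p,r)\geq\Lambda(p,r)$. If some pattern joins every ordered
  pair of processors by a route with word in $S\subseteq\{0,1\}^r$,
  then $V(p,r)\leq\sum_{x\in S}|x|$.
\end{lemma}

\begin{proof}
  The $p$ blocks of one source have different destinations and
  therefore different words. Hence at least $p\Lambda(p,r)$ blocks are
  sent in total, and a round has at most $p$ messages. For the second
  claim, send each block along one route with word in $S$. Different
  blocks in the same message have different words, so a message in
  round $k$ has at most $|\{x\in S:x_k=1\}|$ blocks. Sum over $k$.
\end{proof}

The lower bound thus holds even for the average number of blocks sent
per processor. It also holds if blocks may be split, since the
argument applies to each element position separately.

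Let $\Bin(n)$ be the weight of a uniformly random word of length $n$,
and $Q_n$ its quantile function. By the mean central limit
theorem~\cite{Esseen58}, the distribution function of
$(2\Bin(n)-n)/\sqrt n$ is at $L^1$ distance $O(n^{-1/2})$ from $\Phi$.
The $L^1$ distance between two distribution functions equals that
between their quantile functions, and
$\int_0^\mu\Phi^{-1}=-I(\mu)$. Therefore, uniformly in $0\leq\mu\leq1$,
\begin{equation}
  \label{eq:gauss}
  \int_0^\mu Q_n=\frac{\mu n}{2}-\frac{\sqrt n}{2}\,I(\mu)+O(1).
\end{equation}
Taking $n=r$ and $\mu=p/2^r$ gives
\begin{equation}
  \label{eq:lower}
  \Lambda(p,r)=\frac{pr}{2}-2^{r-1}I(p/2^r)\sqrt r+O(2^r).
\end{equation}

We use the pattern of~\cite{Bruck97} as a building block and call it an
\emph{exchange}. A team of $g\leq 2^K$ processors is arranged in a
cycle and uses the skips $1,2,\ldots,2^{K-1}$ in $K$ rounds, idling
when the skip is at least $g$. Any two members are then joined by a
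route whose word is the binary representation of a number less than
$g$. These $g$ words have mean weight at most $K/2$, since each bit is
set in at most half of them.

\subsection{The Volume of the Reduce-scatter Template}

The template of~\cite{Traff24} uses skips $p=s_0>s_1>\cdots>s_q=1$. A
block whose remaining cyclic distance to its destination is at least
$s_k$ moves forward by $s_k$ in round $k$, and the other blocks stay.
For all remaining distances to be less than $s_k$ after round $k$, one
needs $s_{k-1}\leq2s_k$ for every $k$. We call such skips
\emph{admissible}. Repeated halving with rounding up is admissible. So
are the powers of two, which give the volume of~\cite{Bruck97}.

\begin{theorem}
  \label{thm:template}
  For $p\geq2$ and any admissible skips with $q=\ceil{\log p}$ rounds,
  the all-to-all algorithm obtained from the template has volume at
  least $pq/2-2^q(\log q+2)$.
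\end{theorem}

\begin{proof}
  Fix a source. For $x\in\{0,1\}^k$, the blocks whose words begin with
  $x$ have remaining distances $0,\ldots,h(x)-1$ after round $k$. Here
  $h$ is $p$ for the empty word, and
  \[
    h(x0)=\min\{h(x),s_{k+1}\},\qquad h(x1)=\max\{h(x)-s_{k+1},0\}.
  \]
  By rotational symmetry, the volume is $(pq-\Delta)/2$, where $\Delta$
  is the sum of $h(x0)-h(x1)$ over all words $x$ of length less than
  $q$.

  Put $e_i=2s_{i+1}-s_i\geq0$. The \emph{deficit} of $x\in\{0,1\}^k$ is
  $s_k-h(x)$, and $x$ is \emph{full} if its deficit is zero. The empty
  word is full. Appending a bit to a word of length $i$ increases the
  deficit by at most $e_i$. If the longest full prefix of
  $x\in\{0,1\}^k$ has length $j$, we therefore have
  \[
    h(x0)-h(x1)\leq\min\{s_{k+1},2s_{k+1}-h(x)\}
    \leq\min\{s_{k+1},e_j+\cdots+e_k\}.
  \]
  Whenever $h(x1)>0$, the word $x0$ is full. Each word thus has at most
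  one extension by a bit that is not full and has $h>0$. For given $j$
  and $k$, at most $2^j$ words therefore contribute to $\Delta$. With
  $s_{k+1}\leq2^{q-k-1}$ and $\delta_i=2^{i-q}e_i$, this gives
  \[
    \Delta\leq\sum_{0\leq j\leq i\leq k<q}2^j\min\{2^{q-k-1},e_i\}
    \leq2^{q+1}\sum_{u\geq1}\sum_{i=0}^{q-1}\min\{2^{-u},\delta_i\}.
  \]
  The sum of the $\delta_i$ telescopes to $1-p/2^q$. The inner sum is
  hence at most $\min\{q2^{-u},1\}$, and
  $\Delta\leq2^{q+1}(\log q+2)$.
\end{proof}

\paragraph{Example:} For $p=22$, the skips $11,6,3,2,1$ use $5,9,6,1$
words of weights $1,2,3,4$, for a volume of $45$. The counting bound is
$\Lambda(22,5)=5+2\cdot10+3\cdot6=43$. By Theorem~\ref{thm:template}
and~\eqref{eq:lower}, the gap grows at least like $p\sqrt{\log p}$ when
$p/2^q$ stays away from $1$.

\subsection{Forming Teams}

Our algorithm repeatedly regroups the processors into teams. Each
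processor has a \emph{type} that describes which sources have reached
it. A \emph{plan} for a team with $g$ seats prescribes for each seat an
\emph{entry type} in a finite set $\T$, which its occupant must have,
and an \emph{exit type} in a finite set $\T'$, which the occupant
acquires. A probability distribution on plans is \emph{balanced} if a
uniformly random seat of a random plan has a uniform entry type and a
uniform exit type. The two need not be independent. Randomness only
serves to show that teams can be formed. The algorithm itself is
deterministic.

\begin{lemma}
  \label{lem:teams}
  Suppose a balanced distribution is given, with $g,|\T|,|\T'|\leq X$,
  and that there are at least $N/|\T|$ processors of each entry type.
  Then disjoint teams can be formed, each following a plan of positive
  probability, such that at least $(N-2X^3)/|\T'|$ processors acquire
  each exit type.
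\end{lemma}

\begin{proof}
  Represent a plan by the vector that counts its seats of each entry
  type and of each exit type. The expected vector, multiplied by $N/g$,
  has entry coordinates $N/|\T|$ and exit coordinates $N/|\T'|$. By
  Carath\'eodory's theorem for cones, it is a non-negative combination
  of at most $|\T|+|\T'|\leq2X$ plan vectors from the support. Round the
  coefficients down, and form that many teams for each plan. No
  coordinate increases, and none decreases by more than
  $2Xg\leq2X^3/|\T'|$.
\end{proof}

Processors that are left without a seat idle until the last phase of
the algorithm. The others are called \emph{working}.

\subsection{An Algorithm Meeting the Counting Bound}

The idea is to keep the sources that reach a processor sorted by the
number of moves they need. For each number of moves, they form an
interval. In a round, the receiver's interval for $d$ moves is placed
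next to the sender's interval for $d-1$ moves, as in Pascal's triangle.
At the end, the intervals with many moves are discarded, and the others
are laid end to end to cover all sources.

Doing this for all rounds at once would take about $\sqrt r$
independent interval positions of about $r$ bits each, and there are
too few processors to realize all combinations. We therefore work in
stages of about $r^{3/5}$ rounds. Each stage ends with a short step
that packs what has been collected into single intervals again.
Algorithm~\ref{alg:main} gives the outline.

\begin{algorithm}
  \caption{Outline of the communication pattern. All teams are fixed in
    advance and depend only on $p$ and $r$. Blocks use only routes with
    at most $\tau$ moves in the Pascal steps.}
  \label{alg:main}
  \begin{algorithmic}
    \State Exchange among processors with the same label
    \Comment Opening, $K_0$ rounds
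    \For{$i=1,\ldots,m$}
    \State Form teams and communicate by rule~\eqref{eq:rule}
    \Comment Pascal step, $b$ rounds
    \State Form teams of size $G$ and exchange
    \Comment Packing step, $K$ rounds
    \EndFor
    \State Form teams whose intervals with at most $\tau$ moves cover all labels
    \State Add at most one idle processor to each team and exchange
    \Comment Closing, $K_1$ rounds
  \end{algorithmic}
\end{algorithm}

\paragraph{Parameters.} Fix $\kappa\geq0$, let $q\leq r\leq q+\kappa$,
and let $p$ be sufficiently large. Put $\lambda=p/2^r$, so that
$2^{-\kappa-1}<\lambda\leq1$. Let $b=\floor{r^{3/5}}$, and let $D,M,z$
be the least powers of two with
\[
  D\geq\sqrt b\log r,\qquad M\geq\sqrt r\log r,\qquad z\geq r^4 .
\]
Note that $D$ divides $M$. Put
\[
  Y=2^bz,\quad C=Dz,\quad G=Dz^4,\quad H=\ceil{\lambda z^2},\quad
  K=\log G,\quad K_1=\log(Mz).
\]
Let $m$ be the largest integer for which $K_0=r-K_1-m(b+K)$ is at least
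$r^{9/10}\log^3r$. Then $m=O(r^{2/5})$, the pattern has exactly $r$
rounds, and the number $n=mb$ of rounds in Pascal steps satisfies
\begin{equation}
  \label{eq:n}
  r-n=O(r^{9/10}\log^3r).
\end{equation}

\paragraph{Interval lengths.} Let $E_k$ be the set of the $D$ integers
in $[k/2-D/2,k/2+D/2)$. Define a truncated Pascal triangle by
$P_0(0)=1$ and
\[
  P_k(d)=P_{k-1}(d)+P_{k-1}(d-1)\qquad(1\leq k\leq b,\ d\in E_k),
\]
with all other values zero. Put $\nu(d)=P_b(d)/2^b$. Similarly, let
$W_i$ be the set of the $M$ integers in $[ib/2-M/2,ib/2+M/2)$. Put
$\ell_0(0)=f_0(0)=1$, and for $1\leq i\leq m$ let
$F_i(w)=\sum_d\nu(d)f_{i-1}(w-d)$ and
\[
  \ell_i(w)=\max\{0,\floor{zF_i(w)}-6\},\qquad f_i(w)=\ell_i(w)/z
  \qquad(w\in W_i).
\]
All other values of $\ell_i$ and $f_i$ are zero.

\begin{lemma}
  \label{lem:mass}
  We have $f_i(w)\leq F_i(w)\leq\Pr[\Bin(ib)=w]$ for $1\leq i\leq m$,
  and for every $\tau$,
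  \[
    \sum_{w\leq\tau}f_m(w)\geq\Pr[\Bin(n)\leq\tau]-r^{-2}.
  \]
\end{lemma}

\begin{proof}
  The number $P_b(d)$ counts the words of length $b$ and weight $d$
  whose prefix of length $k$ has weight in $E_k$ for every $k$. Thus
  $\nu(d)\leq\Pr[\Bin(b)=d]$, and the first claim follows by induction.
  Put $\eta=2\exp(-(\log r)^2/2)$. Hoeffding's inequality
  $\Pr[|\Bin(k)-k/2|\geq s]\leq2\exp(-2s^2/k)$ gives
  $\sum_d\nu(d)\geq1-b\eta$ and $\Pr[\Bin(ib)\notin W_i]\leq\eta$. On
  $W_i$ we have $f_i\geq F_i-7/z$. Hence
  $\sum_wf_m(w)\geq1-m((b+1)\eta+7M/z)\geq1-r^{-2}$. Subtracting
  $\sum_{w>\tau}f_m(w)\leq\Pr[\Bin(n)>\tau]$ gives the second claim.
\end{proof}

\paragraph{Labels and states.} Let $R_0=z$, $R_i=z^2$ for $0<i<m$, and
$R_m=H$. With this choice, $\ell_i(w)/R_i=f_i(w)/z$ for $0\leq i<m$. A
\emph{label} consists of a \emph{sheet} $c\in\Z_M$, \emph{rows}
$y_1,\ldots,y_m\in\Z_Y$, and a \emph{tag}
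\[
  (t_0,u_1,t_1,\ldots,u_m,t_m),\qquad t_i\in\Z_{R_i},\quad u_i\in\Z_C .
\]
We call the $u_i$ \emph{columns}. Let $\Omega_i$ be the additive group
of the tag suffixes $(t_i,u_{i+1},\ldots,t_m)$, so that
$\Omega_{i-1}=\Z_{R_{i-1}}\times\Z_C\times\Omega_i$. The number of
labels is
\[
  \frac{MH}{z}(z^2CY)^m=\frac{H}{z^2}\,2^{r-K_0}\geq p/2^{K_0}.
\]
We distribute the labels over the processors as evenly as possible. At
most $2^{K_0}$ processors share a label, and they perform an exchange
in the opening phase.

A processor \emph{has a label at cost $w$} if it is reached, by a route
starting after the opening phase, from some processor that was given
this label, and the route makes exactly $w$ moves in Pascal steps.
After stage $i$, each working processor is assigned a \emph{state}
\[
  (a,(\omega_c)_{c\in\Z_M})\in\T_i=\Z_M\times\Omega_i^M .
\]
We call $a$ its \emph{counter}, and maintain the following invariant.

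\begin{quote}
  $(\ast)_i$\quad Let $w\in W_i$, $c=a+w$ and $0\leq h<\ell_i(w)$. The
  processor has at cost $w$ every label with sheet $c$ and tag suffix
  $\omega_c+(h,0,\ldots,0)$ whose rows $y_{i+1},\ldots,y_m$ agree with
  those of its own label.
\end{quote}

The earlier rows and tag coordinates are unrestricted in $(\ast)_i$. To
obtain $(\ast)_0$, let $a$ and $\omega_a$ be the sheet and the tag of
the processor's own label. The other $\omega_c$ do not matter, and we
distribute their values as evenly as possible among the processors with
that label. Every combination of a state and $m$ rows then occurs at
least $\floor{p/(|\T_0|Y^m)}$ times.

Stage $i$ is carried out separately for each value of
$(y_{i+1},\ldots,y_m)$. We fix this value in the description of its two
steps.

\paragraph{The Pascal step.} A \emph{layout} specifies, for each sheet
$c$, a suffix $\sigma_c\in\Omega_i$, a map
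$\theta_c:\Z_D\to\Z_{R_{i-1}}$, and an injective map
$\gamma_c:\Z_D\to\Z_C$. Each layout defines a plan. The seats are the
pairs $(a,\zeta)$ with $a\in\Z_M$ and $\zeta:\Z_D\to\Z_Y$. Arguments of
$\theta_c,\gamma_c,\zeta$ are read modulo $D$. The entry type of seat
$(a,\zeta)$ consists of
\[
  \text{the state }
  \bigl(a,(\theta_c(a),\gamma_c(a),\sigma_c)_{c\in\Z_M}\bigr)\in\T_{i-1}
  \quad\text{and the row } y_i=\zeta(a).
\]
Its exit type is the triple of $a$, $\zeta$ and the layout. Let
$\mathcal{U}_i$ be the set of all such triples. A uniformly random
layout gives a balanced distribution from $\T_{i-1}\times\Z_Y$ to
$\mathcal{U}_i$.

In round $k=1,\ldots,b$ of the step, seat $(a,\zeta)$ receives from
seat $(a+1,\zeta')$, where
\begin{equation}
  \label{eq:rule}
  \zeta'(a+d)=\zeta(a+d)+P_{k-1}(d)\qquad\text{for all }d\in E_k .
\end{equation}
This defines $\zeta'$, since $E_k$ is a complete residue system modulo
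$D$. For each $a$, the map $\zeta\mapsto\zeta'$ is a translation. The
rule is therefore a permutation of the seats, as the one-ported model
requires.

\begin{lemma}
  \label{lem:pascal}
  Assume $(\ast)_{i-1}$. Let $w\in W_i$, $c=a+w$ and $d\in E_b$. After
  the Pascal step, seat $(a,\zeta)$ has at cost $w$ all labels with the
  fixed later rows, sheet $c$, suffix $\sigma_c$, column
  $u_i=\gamma_c(a+d)$, and
  \begin{equation}
    \label{eq:box}
    t_{i-1}\in\theta_c(a+d)+[0,\ell_{i-1}(w-d)),\qquad
    y_i\in\zeta(a+d)+[0,P_b(d)).
  \end{equation}
\end{lemma}

\begin{proof}
  We claim that after $k$ rounds, for every $d$ and every
  $y\in\zeta(a+d)+[0,P_k(d))$, seat $(a,\zeta)$ is reached with $d$
  moves from a seat with counter $a+d$ and row $y$. For $k=0$, this is
  the seat itself. For $k>0$ we may assume $d\in E_k$. Routes that stay
  in round $k$ provide the first $P_{k-1}(d)$ rows of the interval.
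  Routes that reach $(a+1,\zeta')$ with $d-1$ moves and then move also
  start at counter $a+d$. They provide the rows
  $\zeta'(a+d)+[0,P_{k-1}(d-1))$, which by~\eqref{eq:rule} are the rest
  of the interval. This proves the claim.

  Every seat with counter $a+d$ entered with
  $\omega_c=(\theta_c(a+d),\gamma_c(a+d),\sigma_c)$. As
  $c=(a+d)+(w-d)$, the lemma follows from $(\ast)_{i-1}$ at cost $w-d$.
\end{proof}

\paragraph{Example:} For $b=3$ and $D=4$, nothing is truncated. The
routes into $(a,\zeta)$ with words $110$, $101$, $011$ start in rows
$\zeta(a+2)$, $\zeta(a+2)+1$, $\zeta(a+2)+2$. In general, the offset is
the rank of the word among the retained words of its weight.

\paragraph{The packing step.} In each sheet, a processor now has up to
$D$ rectangles~\eqref{eq:box}, lying in different columns. The next
lemma merges the rectangles of $G$ processors into one interval per
sheet.

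\begin{lemma}
  \label{lem:pack}
  There is a balanced distribution on plans with $G$ seats, entry types
  $\mathcal{U}_i$ and exit types $\T_i$, such that $(\ast)_i$ holds
  after an exchange within each team.
\end{lemma}

\begin{proof}
  Fix a counter $a$, common to all seats $j=0,\ldots,G-1$. We first
  construct one plan whose exit type is $(a,(0)_c)$ at every seat. For
  seat $j$, set $\zeta(a+d)=jP_b(d)$ for all $d\in E_b$. It remains to
  choose the layout of each seat, which we do separately for each sheet
  $c=a+w$, $w\in W_i$. If $\ell_i(w)=0$, any choice will do. Otherwise
  put $F=F_i(w)$, so that $0<F\leq1$.

  Consider a $d$ with $\nu(d)f_{i-1}(w-d)>0$. The row intervals for $d$
  of any $\ceil{Y/P_b(d)}$ consecutive seats cover $\Z_Y$. Give these
  seats the same value of $\theta_c(a+d)$, and advance this value by
  $\ell_{i-1}(w-d)$ from one such group to the next. In this way, the
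  rectangles for $d$ of a \emph{segment} of
  \[
    g_d=\left\lceil\frac{z}{\nu(d)}\right\rceil
        \left\lceil\frac{z}{f_{i-1}(w-d)}\right\rceil
    \leq\frac{(z+1)^2}{\nu(d)f_{i-1}(w-d)}
  \]
  consecutive seats cover $\Z_{R_{i-1}}\times\Z_Y$.

  Now take a \emph{run} of $g=\ceil{D(z+1)^3/F}$ consecutive seats. For
  each $d$ as above, cut $\floor{g/g_d}$ disjoint segments from the
  run. Summed over $d$, the number of segments is at least
  \[
    \frac{gF}{(z+1)^2}-D\geq D(z+1)-D=C .
  \]
  Choose $C$ of the segments and assign the $C$ columns to them, one
  each. For the seats of a chosen segment for $d$, let $\gamma_c(a+d)$
  be its column. A seat lies in at most one segment for each $d$, and
  different segments have different columns. So at each seat,
  $\gamma_c$ is injective where it has been defined. Extend it to an
  injective map, and extend $\theta_c$ arbitrarily. The rectangles of
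  the run then cover all values of $(t_{i-1},u_i,y_i)$.

  Since $g\leq D(z+2)^3/F$, we have
  $G/g\geq zF(z/(z+2))^3\geq zF-6$. There is thus room for $\ell_i(w)$
  disjoint runs. Give the seats of run $h$, $0\leq h<\ell_i(w)$, the
  suffix $\sigma_c=(h,0,\ldots,0)$, and make arbitrary choices for
  seats outside the runs. By Lemma~\ref{lem:pascal}, every label
  required by $(\ast)_i$ for the state $(a,(0)_c)$ is held at the right
  cost by some seat. After the exchange, whose moves do not count
  towards the cost, it is held by all seats.

  To obtain balance, choose $a$ uniformly and apply the following
  independent, uniformly random changes, each to all seats alike:
  \begin{itemize}
  \item for each $e\in\Z_D$, translate $\zeta(e)$;
  \item for each $c$ and $e$, translate $\theta_c(e)$;
  \item for each $c$, compose $\gamma_c$ with a permutation of $\Z_C$;
  \item for each $c$, add an element $\omega_c\in\Omega_i$ to
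    $\sigma_c$.
  \end{itemize}
  The rectangles of a segment are translated together, so each run
  still covers all values of $(t_{i-1},u_i,y_i)$. The exit type becomes
  $(a,(\omega_c)_c)$, which is uniform. For fixed $a$, the changes form
  a group that acts transitively on the pairs of a map $\zeta$ and a
  layout. Hence the entry type of each seat is uniform as well.
\end{proof}

\begin{theorem}
  \label{thm:main}
  Fix an integer $\kappa\geq0$. In the fully connected, one-ported
  send-receive model with equal-sized blocks and without coding, the
  least volume of all-to-all communication in $r$ rounds satisfies
  \[
    V(p,r)=\frac{pr}{2}-2^{r-1}\,I\!\left(\frac{p}{2^r}\right)\sqrt r
    +O\!\left(p\,r^{2/5}\log^3r\right)
  \]
  for all $p\geq3$ and $\ceil{\log p}\leq r\leq\ceil{\log p}+\kappa$.
  The implied constant depends only on $\kappa$.
\end{theorem}

\begin{proof}
  The lower bound follows from Lemma~\ref{lem:words}
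  and~\eqref{eq:lower}. For the upper bound, we may assume that $p$ is
  large. We use the standard facts that $I$ is concave and symmetric
  about $1/2$, and that $I(\delta)=O(\delta\sqrt{\log(1/\delta)})$ as
  $\delta\to0$. If $\lambda>1-1/r$, then $I(\lambda)\sqrt r=O(1)$, and
  a single exchange, of volume at most $pr/2$, suffices. So let
  $\lambda\leq1-1/r$.

  \emph{The closing teams.} Let $\tau$ be the least integer for which
  $\mu=\Pr[\Bin(n)\leq\tau]$ is at least $\lambda+1/r$. Each value of
  $\Bin(n)$ has probability $O(r^{-1/2})$, so
  $\mu=\lambda+O(r^{-1/2})$. Put
  $B=\ceil{H/\sum_{w\leq\tau}\ell_m(w)}$. Lemma~\ref{lem:mass} and
  $\lambda/\mu\leq1-1/r$ give
  \begin{equation}
    \label{eq:size}
    MB+1\leq Mz\,\frac{\lambda}{\mu}\,(1+O(r^{-2}))\leq Mz=2^{K_1}.
  \end{equation}
  A closing team has $B$ seats for each counter $a\in\Z_M$. In
  $(\ast)_m$, the only restricted coordinates are the sheet and
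  $t_m\in\Z_H$. In a given sheet $c$, the team has for each $w\in W_m$
  exactly $B$ intervals of length $\ell_m(w)$ at cost $w$, and each
  seat contributes one interval. Choose the starting points $\omega_c$
  so that the intervals with $w\leq\tau$ lie end to end. By the choice
  of $B$, they cover $\Z_H$. The team then has every label at cost at
  most $\tau$. Rotating each sheet by an independent, uniform amount
  makes the entry type of a random seat uniform on $\T_m$. With a
  single exit type, this distribution is balanced.

  \emph{The idle processors.} Let $X$ be the largest number of seats or
  of types in any of the plans used. We have
  $\log|\Omega_0|=O(m\log r)$, and therefore
  \[
    \log X=O(Mm\log r+MD\log r+D\log Y)=O(r^{9/10}\log^2r).
  \]
  Put $N_0=p/Y^m-X$ and $N_i=YN_{i-1}-4X^3$. Applying
  Lemma~\ref{lem:teams} twice per stage shows that, after stage $i$,
  each combination of a state and rows $y_{i+1},\ldots,y_m$ is held by
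  at least $N_i/|\T_i|$ working processors. One more application forms
  the closing teams. The number of processors outside these teams is at
  most
  \[
    (4m+3)X^3Y^m\leq(4m+3)X^3\,2^{r-K_0}=o\!\left(\frac{p}{Mz}\right),
  \]
  because $K_0\geq r^{9/10}\log^3r$. There are thus more closing teams
  than idle processors, and each idle processor can join a different
  team. By~\eqref{eq:size}, the closing exchange fits into $K_1$
  rounds.

  \emph{The volume.} Take any source and any destination, working or
  not. Some member of the destination's closing team has the source's
  label at cost at most $\tau$. The opening exchange joins the source
  to the start of that route, and the closing exchange joins its end to
  the destination. The word of the complete route lies in the set $S$
  of words that satisfy two conditions: the $n$ bits of the Pascal
  steps have weight at most $\tau$, and the last $K_1$ bits represent a
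  number less than $MB+1$. By~\eqref{eq:size},
  \[
    |S|=\mu\,2^{r-K_1}(MB+1)\leq p\,(1+O(r^{-2})).
  \]
  Each bit outside the Pascal steps is set in at most half of the words
  of $S$. Lemma~\ref{lem:words} and~\eqref{eq:gauss} now give
  \[
    V(p,r)\leq p\,(1+O(r^{-2}))
    \left(\frac r2-\frac{\sqrt n}{2}\,\frac{I(\mu)}{\mu}+O(1)\right).
  \]
  By~\eqref{eq:n}, $\sqrt n=\sqrt r-O(r^{2/5}\log^3r)$. Concavity and
  symmetry give $|I(\mu)-I(\lambda)|\leq I(\mu-\lambda)$, so that
  $I(\mu)/\mu=I(\lambda)/\lambda+O(\sqrt{(\log r)/r})$. Since
  $p/(2\lambda)=2^{r-1}$, the theorem follows.
\end{proof}

\begin{corollary}
  Let $p\to\infty$ with $p/2^q\to\lambda\in[1/2,1)$. In the model of
  Theorem~\ref{thm:main}, the least time of a round-optimal all-to-all
  algorithm is
  \[
    \alpha q+\beta p\left(\frac q2-
    \left(\frac{I(\lambda)}{2\lambda}+o(1)\right)\sqrt q\right).
  \]
  Every $q$-round instance of the reduce-scatter template exceeds the
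  optimal volume by $\Omega(p\sqrt{\log p})$ blocks.
\end{corollary}

\paragraph{Examples:} For $p=2^{q-1}+1$, the coefficient of $\sqrt q$
is $1/\sqrt{2\pi}\approx0.399$. Adding one processor to a large power
of two thus forces one more round, but lowers the optimal volume by
about $0.399\,p\sqrt{\log p}$ blocks. For $p=3\cdot2^{q-2}$, the
coefficient is approximately $0.212$.

\section{Remarks on Implementation for MPI}

Each round of Algorithm~\ref{alg:main} corresponds to at most one call
of \textsf{MPI\_Sendrecv} per processor. Partners and routes depend
only on $p$ and $r$, so messages need no headers. Since a word and a
position determine a route, no processor holds more than
$|S|=p(1+o(1))$ blocks between two rounds.

The construction is nevertheless an existence result. Its parameters
require $r^{9/10}\log^3r<r$, which is far beyond any real machine, and
we give no fast way for a processor to compute its partners. For an MPI
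library, the usable facts are the exact benchmark $\Lambda(p,r)$ and
Theorem~\ref{thm:template}, both of which hold for every $p\geq2$.

\section{Summary}

We determined the volume of round-optimal, one-ported all-to-all
communication without coding up to $o(p\sqrt{\log p})$, for all numbers
of processors. To this accuracy, the only obstacle is the number of
routes with few moves: some communication pattern lets every processor
reach all destinations along essentially its $p$ cheapest routes. The
circulant reduce-scatter template, which is optimal for reduction,
misses the second-order term for every admissible choice of $q$ skips.

Two questions remain open. Theorem~\ref{thm:template} concerns the
greedy routing of the template, and we do not know whether a circulant
pattern with arbitrary skips and arbitrary routing can attain the
constant of Theorem~\ref{thm:main}. We also do not know whether
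$V(p,q)=\Lambda(p,q)+O(p)$.

\end{document}
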